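# Whittle's Index for Renewal Channels with Decreasing Hazard Rate: An Explicit Formula, and Distribution-Free Near-Optimality for Identical Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a user who senses $K$ of $N$ independent channels in each slot, where the bad slots of each channel form a renewal process. Good periods may be heavy-tailed, and the belief state of a channel is in general infinite-dimensional. When the gap between bad slots has a nonincreasing hazard rate, we prove indexability under the discounted reward criterion and obtain an explicit formula for Whittle's index. The formula holds for all states and discount factors only under this condition, and a channel with a nondecreasing hazard rate can fail to be indexable.

For identical channels with nonincreasing hazard rate, Whittle's index policy can be implemented by a queue that uses no channel statistics. We analyze this queue for all identical renewal channels whose renewal sequence is nonincreasing, a weaker condition. Over every horizon it is within $\sqrt K/2$ successes per slot of the optimal policy, and the order $\sqrt K$ is attained. In the long run it earns at least the fraction $\max\{1/2,\,1-1/\sqrt{2K}\}$ of the Lagrangian upper bound. Neither guarantee depends on $N$ or on the gap distribution.

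**Index Terms:** Opportunistic access, restless bandit, Whittle's index, indexability, renewal channel, heavy tails.

## I. Introduction

### A. Restless Bandits with Hidden States

In a restless multi-armed bandit problem, a player activates $K$ of $N$ arms in each slot, and all arms keep evolving. Whittle [1] proposed ranking the arms by the subsidy that would make passivity worthwhile. Three questions then arise for any particular model. Does this index exist? Can it be computed? How much does the resulting policy lose?

These questions are hardest when the arms are only partially observed. The state of an arm is then a probability distribution, and threshold arguments are difficult to use once it has more than one parameter.

### B. Dynamic Multichannel Access beyond Markov Channels

Liu and Zhao [2] studied arms that are two-state Markov channels. They proved indexability and computed the index. For identical, positively correlated channels, they showed that the index policy is a queue: keep the channels found good, and send those found bad to the back. They called this structure *semi-universal* because it does not use the transition probabilities, and they pointed to its robustness against model mismatch.

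A serious form of mismatch is that the channel is not a two-state Markov chain at all. Renewal models of error bursts, including Pareto gaps, go back to Berger and Mandelbrot [3] and Elliott [4]. Measured idle periods in wireless networks are also heavy-tailed [5]. In a renewal channel, a success does not reveal the hidden state, and all observations since the last failure remain relevant.

### C. Main Results

We assume throughout that a bad slot regenerates the channel.

Our first result is that every such channel with nonincreasing hazard rate is indexable under discounting, with an explicit index (Theorem 1). The channels need not be identical. The infinite-dimensional belief enters the index through one number, the largest discounted average of the channel's future failure probabilities. Theorem 2 shows what fails without the hazard condition.

Our second result concerns identical channels. With nonincreasing hazard rate, the queue of [2] is still Whittle's index policy (Theorem 3). Its guarantees need only that the probability of a bad slot $t$ slots after a bad slot be nonincreasing in $t$. Under this condition:

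- The queue loses at most $\sqrt K/2$ successes per slot against the optimal policy, over every horizon (Theorem 4).
- Its long-run throughput is at least $\max\{1/2,1-1/\sqrt{2K}\}$ times the Lagrangian bound (Theorem 5).

Both error terms have the right order, and without the condition the loss can be linear in $K$ (Theorem 6). In particular, the queue need not be exactly optimal, as it is for positively correlated Markov channels.

The analysis uses no mixing time. Sensing does not change the expected number of bad channels, and this conservation law gives a monotone recursion for the cumulative number of failures. The noise in that recursion has variance at most the expected reward in the slot.

### D. Related Work

For two-state Markov channels, the discounted index was obtained in [2] and independently by Le Ny, Dahleh and Feron [6]. The round-robin structure for $K=1$ is due to Zhao, Krishnamachari and Liu [7]. Exact optimality for identical, positively correlated channels was proved by Ahmad et al. [8] for $K=1$ and by Ahmad and Liu [9] for all $K$. For those channels, Theorem 5 adds only the comparison with the Lagrangian bound.

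Ouyang and Teneketzis [10] give sufficient conditions for myopic optimality when sensing reveals the state of a multi-state channel. For general partially observed arms, indexability can fail and recent work computes the index approximately [11]. See [12] for a survey.

Guha, Munagala and Shi [13] give a $(2+\epsilon)$-approximation for non-identical two-state channels with $K=1$. They identify the wait-then-stay policies that reappear in Corollary 1. They also exhibit a relaxation gap of $e/(e-1)$, of which Theorem 6(iii) is a multiple-play version. Asymptotic optimality of Whittle's policy is proved in [14], [15] under attractor or recurrence assumptions. Hong et al. [16] obtain square-root gaps without an attractor assumption, using other policies and constants that depend on the arm.

The ratio in (3) is the index of Gittins [17] for a deterministic sequence. Monotonicity of renewal processes with decreasing hazard rate is classical [18]. Appendix C uses the principle of Crandall and Tartar [19] that monotone maps commuting with constants are nonexpansive.

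Finally, if bad slots are read as page requests, the unsensed channels form a first-in-first-out cache. Equation (9) then has the form of the characteristic-time approximation for such caches [20]. Optimal caching of renewal traffic when all requests are observed is studied in [21].

### E. Organization

Sec. II formulates the problem, and Sec. III recalls Whittle's index. Sec. IV derives the index. Sec. V treats identical channels, and Sec. VI concludes. Longer proofs are in the appendices.

## II. Problem Statement and Restless Bandit Formulation

### A. Access over Renewal Channels

There are $N$ independent channels, each good or bad in every slot. On a given channel, the gaps between successive bad slots are independent copies of a positive integer random variable $X$, with $\Pr[X=1]<1$. The *hazard rate* and the *renewal sequence* are

$$
h(a)=\Pr[X=a\mid X\ge a],\qquad u_t=\Pr[\text{slot }t\text{ is bad}\mid\text{slot }0\text{ is bad}].
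$$

Put $u_\infty=1/\mathbb EX$, which is zero if the mean is infinite. If $u$ is nonincreasing, then $u_t\to u_\infty$. A stationary channel has autocovariance $u_\infty(u_t-u_\infty)$, so this condition says that correlation decays monotonically.

The hazard rate is nonincreasing for every mixture of geometric gaps and for Pareto gaps $\Pr[X\ge a]=a^{-\alpha}$. A two-state Markov channel, with state $1$ good, has $h(1)=p_{00}$ and $h(a)=p_{10}$ for $a\ge2$. Its hazard rate is therefore nonincreasing exactly when $p_{11}\ge p_{01}$.

In each slot $t\ge1$, the user senses $K$ channels, where $1\le K<N$. It learns whether each is good (a *success*) or bad (a *failure*). A success on channel $i$ earns $B_i>0$. Policies may use the whole history and may randomize.

Initially, channel $i$ is known to have been bad in slot $-a_i$, with $a_i\ge0$, and has not been observed since. If $\mathbb EX<\infty$, we also allow $a_i=\infty$, meaning that the channel is stationary.

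### B. Restless Bandit Formulation

Given the history, the channels remain independent, each conditioned on its own observations. The *age* of a channel is the number of slots from its most recent earlier bad slot to the current slot. The user knows only the distribution of the age.

We represent this distribution by its *forecast* $v=(v_0,v_1,\ldots)$, where $v_t$ is the conditional probability that the channel is bad $t$ slots from now. The state space consists of the forecasts of all age distributions. Inequalities between forecasts are componentwise.

Let $(\mathcal Tv)_t=v_{t+1}$. A passive arm moves from $v$ to $\mathcal Tv$. An active arm fails with probability $v_0$ and moves to $\mathcal Tu$. Otherwise it moves to the forecast $\hat v$ determined by

$$
\mathcal Tv=v_0\,\mathcal Tu+(1-v_0)\,\hat v. \tag{1}
$$

## III. Indexability and Whittle's Index Policy

Consider one arm with discount factor $\beta\in(0,1)$, and pay a subsidy $m$ in every passive slot. Let $\mathcal P(m)$ be the set of states in which the passive action is optimal. The arm is *indexable* if $\mathcal P(m)$ increases with $m$ from the empty set to the whole state space. Its index is then

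$$
W_\beta(v)=\inf\{m:v\in\mathcal P(m)\}.
$$

Whittle's index policy senses $K$ channels with the largest indices. The index is proportional to the rate $B$, so we take $B=1$ in proofs. We write $y^+=\max\{y,0\}$.

## IV. Whittle's Index under the Discounted Reward Criterion

### A. Properties of the Forecast

**Lemma 1.** *If $h$ is nonincreasing, then $u$ is nonincreasing, and every state satisfies*

$$
v\le\mathcal Tu,\qquad \hat v\le v,\qquad \hat v\le\mathcal Tv. \tag{2}
$$

*Proof.* Drive two copies of the channel with the same uniform random variables, declaring a slot bad when the variable is below the hazard rate of the current age. Whenever the older copy is bad, so is the younger, and the ages stay ordered. A stochastically larger age thus has a smaller forecast.

The smallest age, $1$, has forecast $\mathcal Tu$. This gives $v\le\mathcal Tu$, and taking $v=\mathcal T^2u$ shows that $u$ is nonincreasing.

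A success reweights the age distribution by the nondecreasing function $1-h$ and then adds one to the age. Both operations increase the age stochastically, so $\hat v\le v$. The last inequality follows from (1) and $\hat v\le\mathcal Tu$. ∎

### B. Indexability and the Index Formula

Define

$$
\Theta_\beta(v)=\max_{1\le b\le\infty}\frac{\sum_{0\le t<b}\beta^tv_t}{\sum_{0\le t<b}\beta^t},
\qquad
\phi_\beta(\theta)=\frac{\theta}{1+\sum_{t\ge1}\beta^t(u_t-\theta)^+}. \tag{3}
$$

The maximum exists because the ratios converge as $b\to\infty$.

**Theorem 1.** *A renewal channel with nonincreasing hazard rate is indexable for every $\beta\in(0,1)$, and*

$$
W_\beta(v)=B\,\bigl[1-\phi_\beta(\Theta_\beta(v))\bigr]. \tag{4}
$$

*Proof.* Subtract each reward from $1$ and minimize cost. An active slot costs $v_0$, and a passive slot costs $c=1-m$. If $c\le0$, passivity is optimal everywhere, in agreement with (4).

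Let $c>0$. The function $\phi_\beta$ is an increasing bijection of $(0,\infty)$. Choose $\theta$ with $\phi_\beta(\theta)=c$, and put $\kappa=c/\theta$. Define

$$
G(v)=\sum_{t\ge0}\beta^tv_t,\qquad
F(v)=\max_{1\le b\le\infty}\sum_{0\le t<b}\beta^t(v_t-\theta).
$$

Then $F(v)=v_0-\theta+\beta F(\mathcal Tv)^+$. Since $u$ is nonincreasing, $\beta F(\mathcal Tu)^+=\sum_{t\ge1}\beta^t(u_t-\theta)^+$. Hence

$$
\kappa\bigl(1+\beta F(\mathcal Tu)^+\bigr)=1. \tag{5}
$$

We claim that the minimal cost is

$$
V(v)=\kappa\bigl[G(v)-F(v)^+\bigr].
$$

With continuation cost $V$, the passive action costs

$$
c+\beta V(\mathcal Tv)=\kappa\bigl[G(v)-F(v)\bigr]. \tag{6}
$$

By (1), the linearity of $G$, and (5), the active action costs

$$
\begin{aligned}
&v_0+\beta v_0V(\mathcal Tu)+\beta(1-v_0)V(\hat v)\\
&\quad=v_0+\kappa[G(v)-v_0]-\kappa\beta v_0F(\mathcal Tu)^+-\kappa\beta(1-v_0)F(\hat v)^+\\
&\quad=\kappa\bigl[G(v)-\beta(1-v_0)F(\hat v)^+\bigr].
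\end{aligned} \tag{7}
$$

Lemma 1 gives $F(\hat v)\le F(v)$. If $F(v)\ge0$, then (6) equals $V(v)$ and is at most (7). If $F(v)<0$, then (7) equals $V(v)$ and is strictly less than (6). So $V$ is a bounded solution of the discounted optimality equation, and it is therefore the minimal cost.

Passivity is thus optimal exactly when $F(v)\ge0$. This is equivalent to $\theta\le\Theta_\beta(v)$, and hence to $m\ge1-\phi_\beta(\Theta_\beta(v))$. ∎

**Corollary 1 (Properties of Whittle's index).** *Let $h$ be nonincreasing.*

1. *If $v\le v'$, then $W_\beta(v)\ge W_\beta(v')$.*
2. *A channel last observed $k$ slots ago, and found bad, has index*

$$
B\left[1-\frac{u_k}{1+\sum_{t=1}^{k-1}\beta^t(u_t-u_k)}\right].
$$

3. *Under any subsidy, it is optimal after a failure to wait a fixed, possibly infinite, number of slots and then sense until the next failure.*

*Proof.* Both functions in (3) are nondecreasing, which gives the first claim. The second follows from $\Theta_\beta(\mathcal T^ku)=u_k$. For the third, $\hat v\le v$ shows that a success never lowers the index. ∎

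As an example, take a positively correlated Markov channel with $B=1$ that is currently good with probability $\omega$. Let $\omega_o$ be its stationary probability of being good, and let $\lambda=p_{11}-p_{01}$. The forecast is monotone, and (4) becomes

$$
W_\beta=
\begin{cases}
1-\dfrac{1-\omega}{1+\sum_{t\ge1}\beta^t\bigl(\omega-\omega_o(1-\lambda^t)\bigr)^+},& p_{01}\le\omega\le\omega_o,\\[3ex]
\dfrac{\omega}{1-\beta p_{11}+\beta\omega},&\omega_o\le\omega\le p_{11}.
\end{cases}
$$

This is the index of [2, Theorem 2] on $[p_{01},p_{11}]$, with a shorter expression in the first range.

### C. The Role of the Hazard Rate

Negatively correlated Markov channels have nondecreasing hazard rate and are indexable [2]. That case does not extend to renewal channels.

**Theorem 2.**

*(i) If $h(a+1)>h(a)$ for some $a$, then for all sufficiently small $\beta$, formula (4) is not the index of the state with known age $a$.*

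*(ii) There are a renewal channel with nondecreasing hazard rate and a discount factor for which the channel is not indexable.*

*Proof.* See Appendix A. ∎

## V. Whittle's Index Policy for Stochastically Identical Channels

In this section all channels have the same gap distribution and $B_i=1$. Write $C=N-K$.

### A. The Structure of the Policy

The *queue policy* starts with the channels in nonincreasing order of $a_i$. In each slot it senses the first $K$, moves those that fail to the back, and preserves the order of the others.

**Theorem 3.** *If $h$ is nonincreasing, then for every $\beta$ the queue policy is Whittle's index policy, with ties broken by queue position.*

*Proof.* We show by induction that each of the first $K$ forecasts is at most each of the last $C$, and that the last $C$ are in nondecreasing order. This holds initially because $u$ is nonincreasing.

The operator $\mathcal T$ preserves order. By (2), a successful channel moves to a forecast at most $\mathcal Tv$, and a failed channel moves to the largest forecast $\mathcal Tu$. The property is thus preserved, and Corollary 1 applies. ∎

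### B. A Conservation Law

From now on we assume only that $u$ is nonincreasing, except in Theorem 6(i). Put $g_n=u_n-u_{n+1}$ for $n\ge1$. Then

$$
g_n\ge0,\qquad \sum_n g_n\le1,\qquad u_k=u_\infty+\sum_{n\ge k}g_n\quad(k\ge1).
$$

For $t\ge1$, let $x_t$ be the number of failures in slot $t$. For $t\le0$, let $x_t$ be the number of channels with $a_i=-t$. Define

$$
w_{t,n}=x_{t-1}+\cdots+x_{t-n},\qquad D_t=\sum_{n\ge1}g_n\min\{C,w_{t,n}\}.
$$

The expected number of bad channels in slot $t$ is $r_t=\sum_i u_{t+a_i}$, whatever the policy. Let $p_i(t)$ be the probability that channel $i$ is bad in slot $t$, given the history through slot $t$. The random variable $\xi_t=\sum_i p_i(t)-r_t$ has mean zero.

**Lemma 2.** *Every policy satisfies*

$$
x_t+Cu_\infty+D_t\ \ge\ r_t+\xi_t, \tag{8}
$$

*and the queue policy satisfies it with equality. If the number of sensed channels varies, the inequality holds with $C$ replaced, also in $D_t$, by the number of channels unsensed in slot $t$.*

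**Lemma 3.** *Under the queue policy, $\mathbb E\xi_t^2\le K-\mathbb Ex_t$. Consequently $\mathbb E\xi_t^+\le\frac12\sqrt{K-\mathbb Ex_t}$.*

*Proof of Lemmas 2 and 3.* See Appendix B. ∎

### C. Performance over a Finite Horizon

Let $J_T^w$ be the expected reward per slot of the queue policy over slots $1,\ldots,T$. Let $J_T^*$ be the largest such value over all policies, including those that know the gap distribution and $T$.

**Theorem 4.** *For identical renewal channels with nonincreasing $u$, and for all $N$, $K$, $T$ and $a_1,\ldots,a_N$,*

$$
J_T^*-J_T^w\ \le\ \tfrac12\sqrt{J_T^w}\ \le\ \tfrac12\sqrt K.
$$

*Proof.* Lemma 2 is a monotone convex recursion for the cumulative number of failures. Its noiseless solution is a lower bound in expectation for every policy. The queue exceeds that solution by at most the accumulated positive noise. See Appendix C. ∎

### D. The Approximation Factor under the Average Reward Criterion

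Let $J_w=\liminf_{T}J_T^w$. Let $\bar J$ be the Lagrangian bound, that is, the best long-run reward when only the long-run expected number of sensed channels per slot must equal $K$. For $y\ge0$, put $D(y)=\sum_n g_n\min\{C,ny\}$. Let $\ell\ge0$ be the unique solution of

$$
\ell+D(\ell)=Ku_\infty. \tag{9}
$$

**Theorem 5.** *For identical renewal channels with nonincreasing $u$, we have $\bar J=K-\ell$. The ratio $\eta=J_w/\bar J$ satisfies $1-\eta\le\sqrt{\eta/(2K)}$. In particular,*

$$
\eta\ \ge\ \max\left\{\frac12,\ 1-\frac1{\sqrt{2K}}\right\}.
$$

*Proof.* See Appendix D. ∎

The queue is thus asymptotically optimal as $K\to\infty$, uniformly over $N$ and over all gap distributions in this class.

### E. Tightness

**Theorem 6.**

*(i) If $u$ is not nonincreasing, there is a $\delta>0$ such that, for every $K$, some initial condition with $N=2K$ has $J_1^*-J_1^w\ge\delta K$.*

*(ii) There are a gap distribution with nonincreasing hazard rate and a $\delta>0$ such that, for infinitely many $K$, some $N$ and initial condition have $J_3^*-J_3^w\ge\delta\sqrt K$.*

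*(iii) For fixed $K$, no policy can guarantee, over all instances of Theorem 5, a fraction of $\bar J$ greater than*

$$
1-\frac{K^Ke^{-K}}{K!}=1-\frac{1+o(1)}{\sqrt{2\pi K}}.
$$

*Proof.* See Appendix E. ∎

In the example for (ii), sensing the worse channels first costs nothing immediately and reduces the variance of the number of failures. The unsensed set is then replaced at a steadier rate, which raises the expected reward.

## VI. Conclusion

Renewal channels with nonincreasing hazard rate are indexable under discounting, and their index is explicit although their beliefs are infinite-dimensional. For identical renewal channels, the semi-universal queue is within $O(\sqrt K)$ per slot of optimal, for all horizons and initial conditions, exactly when the renewal sequence is nonincreasing.

The performance guarantees here are for identical channels. The model also requires a bad slot to regenerate the channel, so runs of consecutive bad slots are geometric. Channels with general distributions for both good and bad periods are not covered.

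## Appendix A: Proof of Theorem 2

We use the cost formulation from the proof of Theorem 1.

*(i)* At known age $a$, we have $v_0=h(a)<1$ and $\hat v_0=h(a+1)$. As $\beta\to0$, formula (4) predicts that the two actions are equally good at

$$
c=\phi_\beta(\Theta_\beta(v))=v_0+\beta\bigl[(v_1-v_0)^+-v_0(u_1-v_0)^+\bigr]+O(\beta^2).
$$

The minimal cost at any state $v'$ is $\min\{c,v'_0\}+O(\beta)$. Use $\min\{c,y\}=y-(y-c)^+$ and (1). The active cost minus the passive cost is then

$$
v_0-c+\beta\bigl[(v_1-c)^+-v_0(u_1-c)^+-(1-v_0)(\hat v_0-c)^+\bigr]+O(\beta^2).
$$

At the predicted $c$, this equals $-\beta(1-h(a))(h(a+1)-h(a))+O(\beta^2)$, which is nonzero for small $\beta$. By continuity in the subsidy, the difference must vanish at the true index.

*(ii)* Let $X$ take the values $A,A+1,A+2,A+3$ with probabilities $.34,.24,.18,.24$. Its hazard rate is zero before $A$ and then takes the increasing values $17/50,\ 4/11,\ 3/7,\ 1$.

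Consider the state with known age $A$, and call the current slot $0$. For $A>3$, exactly one of the slots $0,1,2,3$ is bad, and no other bad slot occurs before slot $A$. Sensing is therefore free from an observed failure, or from the end of slot $3$, until slot $A$.

First ignore discounting and all costs from slot $A$ on. A plan specifies which of the four slots are passive as long as no failure has been seen. For $c<.24$, slot $3$ should be passive. The remaining choices have the following costs.

| Passive slots among 0, 1, 2 | Cost | Passive slots among 0, 1, 2 | Cost |
|---|---|---|---|
| none | $.76+.24c$ | 0 | $.42+1.58c$ |
| 1 | $.52+1.14c$ | 0, 1 | $.18+2.82c$ |
| 2 | $.58+.84c$ | 0, 2 | $.24+2.52c$ |
| 1, 2 | $.34+1.98c$ | 0, 1, 2 | $4c$ |

At $c=.205$, the best plan that is passive in slot $0$ costs $.7439$, and the best that is active costs $.7459$. At $c=.195$, these costs are $.7281$ and $.7261$.

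Restoring discounting and the later slots changes these four numbers by at most $O(1-\beta)+\beta^A/(1-\beta)$. Choose $\beta$ close to one and then $A$ large. The state belongs to $\mathcal P(.795)$ but not to $\mathcal P(.805)$. ∎

## Appendix B: Proof of Lemmas 2 and 3

*Lemma 2.* Let channel $i$ be unsensed in slot $t$. Let $s_i$ be its last known bad slot, and let $I$ be the set of later slots in which it was observed good.

Conditioned only on a bad slot at $s_i$, slot $t$ is bad with probability $u_{t-s_i}$. Conditioned further on the first bad slot in $I$ being $s$, this probability is $u_{t-s}\ge u_{t-s_i}$. Conditioning on the remaining event, that $I$ contains no bad slot, therefore gives

$$
p_i(t)\le u_{t-s_i}. \tag{10}
$$

Equality holds if $I$ is empty. The same argument covers a stationary channel with $s_i=-\infty$.

The sensed channels contribute $x_t$ to $\sum_i p_i(t)$. Hence

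$$
r_t+\xi_t\le x_t+Cu_\infty+\sum_{n\ge1}g_n\,\#\{i\text{ unsensed}:t-s_i\le n\}.
$$

Each count is at most $\min\{C,w_{t,n}\}$, which proves (8).

Under the queue policy, a channel leaves the sensed set only after a failure, so (10) is an equality. List the known bad slots chronologically, starting with the initial queue and adding an entry whenever a channel is moved to the back. By induction, the unsensed channels are the last $C$ entries of this list. Exactly $\min\{C,w_{t,n}\}$ of these entries come from the preceding $n$ slots. Thus (8) is an equality. ∎

*Lemma 3.* Write $p_i=p_i(t)$ and $\bar p_i=\mathbb Ep_i=u_{t+a_i}$. For $i\ne j$, conditional independence gives

$$
\mathbb E[p_ip_j]=\Pr[i\text{ and }j\text{ are both bad in slot }t]=\bar p_i\bar p_j.
$$

Hence $\mathbb E\xi_t^2=\sum_i\operatorname{Var}p_i$.

If channel $i$ yields a success in slot $t$, then $p_i=0$. Otherwise $p_i$ equals $1$ or $u_{t-s_i}$. In both cases $p_i\in[\bar p_i,1]$, because $s_i\ge-a_i$. Therefore

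$$
\operatorname{Var}p_i=\mathbb E[(\bar p_i-p_i)(1-p_i)]\le\bar p_i\Pr[i\text{ yields a success in slot }t].
$$

Summing over $i$ proves the first claim. Since $\mathbb E\xi_t=0$, we have $\mathbb E\xi_t^+=\frac12\mathbb E|\xi_t|\le\frac12(\mathbb E\xi_t^2)^{1/2}$, which proves the second. ∎

## Appendix C: Proof of Theorem 4

Put $M_t=\sum_{s\le t}x_s$, so that $w_{t,n}=M_{t-1}-M_{t-1-n}$. For a sequence $y$, define

$$
\Phi_t(y)=r_t-Cu_\infty+\Bigl(1-\sum_n g_n\Bigr)y_{t-1}+\sum_n g_n\max\{y_{t-1}-C,\ y_{t-1-n}\}.
$$

Lemma 2 says that

$$
M_t\ge\Phi_t(M)+\xi_t,
$$

with equality for the queue. The map $\Phi_t$ depends only on coordinates before $t$. It is convex and nondecreasing, and $\Phi_t(y+d)=\Phi_t(y)+d$ for every constant $d$.

Define the deterministic sequence $y^*$ by $y^*_t=M_t$ for $t\le0$ and $y^*_t=\Phi_t(y^*)$ for $t\ge1$. For any policy, Jensen's inequality gives $\mathbb EM_t\ge\Phi_t(\mathbb EM)$. By monotonicity and induction,

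$$
\mathbb EM_t\ge y_t^*.
$$

For the queue, put $S_t=\sum_{s=1}^t\xi_s^+$. If $M_s\le y^*_s+S_{t-1}$ for all $s<t$, then

$$
M_t\le\Phi_t(y^*+S_{t-1})+\xi_t\le y^*_t+S_t. \tag{11}
$$

So (11) holds for every $t\ge1$.

The reward over $T$ slots is $KT-(M_T-M_0)$. By Lemma 3 and concavity of the square root,

$$
J_T^*-J_T^w\le\frac{\mathbb ES_T}{T}\le\frac1{2T}\sum_{t=1}^T\sqrt{K-\mathbb Ex_t}\le\frac12\sqrt{J_T^w}.\qquad∎
$$

## Appendix D: Proof of Theorem 5

Note that $r_t\to Nu_\infty$. If $u_\infty=0$, then $\mathbb Ex_t\le r_t\to0$, so $J_w=\bar J=K$ and $\ell=0$. Assume now that $u_\infty>0$. Then $0<\ell<K$.

**Step 1: the value of $\bar J$.** Take a policy satisfying the relaxed constraint, and a subsequence of horizons along which its expected failure rate tends to some $\ell'$. Average Lemma 2 over time and take expectations. Joint concavity of the minimum and dominated convergence give

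$$
Nu_\infty\le\ell'+Cu_\infty+D(\ell').
$$

Hence $\ell'\ge\ell$, and $\bar J\le K-\ell$.

For the converse, let each channel wait $L$ slots after every failure and then be sensed until it fails again. Draw the waits independently from $\{\lfloor C/\ell\rfloor,\lfloor C/\ell\rfloor+1\}$ with mean $C/\ell$. By Wald's identity and (9), the mean time between failures of one channel is

$$
\frac1{u_\infty}\,\mathbb E\sum_{t=0}^Lu_t
=\frac1{u_\infty}\Bigl(1+\frac{Cu_\infty}{\ell}+\sum_n g_n\min\{C/\ell,n\}\Bigr)=\frac N\ell.
$$

The total failure rate is thus $\ell$, and the mean number of waiting channels is $\ell\,\mathbb EL=C$. This proves $\bar J=K-\ell$.

**Step 2: an additive bound.** Consider the queue policy, and put $\gamma=\bar J-J_w\ge0$. Choose a subsequence of horizons along which the time averages of

$$
\mathbb Ex_t,\qquad \mathbb E(\ell-x_t)^+,\qquad \mathbb E\xi_t^+
$$

converge to $\ell+\gamma$, $e$ and $\sigma$, respectively. Lemma 3 gives $\sigma\le\frac12\sqrt{J_w}$.

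The sequence $y_t=N+\ell\,t^+$ satisfies $y_t\ge M_t$ for $t\le0$. By (9) and dominated convergence, $\Phi_t(y)=y_t+o(1)$. The induction in (11), with these errors added to the noise, gives $M_T\le\ell T+S_T+o(T)$. Therefore

$$
\gamma\le\sigma. \tag{12}
$$

**Step 3: a better bound at low throughput.** Put $\rho=D(\ell)/\ell$. Equality in (8), together with (9), gives

$$
x_t-\ell=D(\ell)-D_t+\xi_t+o(1),
$$

where the last term is deterministic. For $w\ge0$, concavity of $\min\{C,\cdot\}$ gives

$$
\min\{C,n\ell\}-\min\{C,w\}\le\frac{\min\{C,n\ell\}}{n\ell}\,(n\ell-w)^+.
$$

It follows that

$$
x_t-\ell\le Z_t+\xi_t+o(1),\qquad
Z_t=\sum_n g_n\frac{\min\{C,n\ell\}}{n\ell}\sum_{k=1}^n(\ell-x_{t-k})^+\ \ge0. \tag{13}
$$

The $n$th term of $Z_t$ is at most $Cg_n$. By dominated convergence, the time average of $\mathbb EZ_t$ tends to $\rho e$.

Average (13), and then average its positive part, using $(x_t-\ell)^+=(x_t-\ell)+(\ell-x_t)^+$. This gives

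$$
\gamma\le\rho e,\qquad \gamma+e\le\rho e+\sigma.
$$

If $\rho\le1$, multiply these inequalities by $1-\rho$ and $\rho$ and add them. The result is $\gamma\le\rho\sigma$. With (12), we obtain $\gamma\le\min\{1,\rho\}\,\sigma$ in all cases.

**Step 4: the ratio.** By (9), $D(\ell)\le K-\ell=\bar J$, so $\rho\le\bar J/(K-\bar J)$. Let $H=\max\{\bar J,K-\bar J\}\ge K/2$. Then

$$
1-\eta=\frac{\gamma}{\bar J}\le\frac\sigma H\le\frac{\sqrt{\eta\bar J}}{2H}\le\frac12\sqrt{\frac\eta H}\le\sqrt{\frac{\eta}{2K}}.
$$

Since $\eta\le1$, this gives $\eta\ge1-1/\sqrt{2K}$. Since $K\ge1$, it also rules out $\eta<1/2$. ∎

## Appendix E: Proof of Theorem 6

*(i)* Choose $a\ge0$ with $\delta=u_{a+2}-u_{a+1}>0$. Give $K$ channels $a_i=a+1$ and the other $K$ channels $a_i=a$. The queue senses the first group. Sensing the second earns $\delta K$ more.

*(ii)* Let $h(1)=h(2)=1/2$ and $h(a)=1/4$ for $a\ge3$. Then $u_1=u_2=1/2$ and $u_3=7/16$. Let $K$ be a multiple of $64$, and put $C=63K/64$. Give $K/4$ *old* channels $a_i=1$ and all other channels $a_i=0$.

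The queue policy starts with the old channels in front. Let $\pi$ follow the same reordering rule but start with the old channels in positions $K+1,\ldots,5K/4$. Under both policies, $x_1$ has the distribution $\mathrm{Bin}(K,1/2)$. Under $\pi$, all old channels are therefore sensed in slot $2$, except on an event whose probability is exponentially small in $K$.

Both policies have equality in (10), so

$$
\mathbb Ex_t=r_t-\mathbb E\sum_{i\text{ unsensed}}u_{t-s_i}.
$$

Outside the exceptional event, every term of this sum for $t\le3$ equals $1/2$, apart from the channels that have never been sensed by the end of slot $3$. There are $(C-x_1-x_2)^+$ such channels, and each contributes $7/16$ in slot $3$. For either policy, therefore,

$$
\mathbb E[x_1+x_2+x_3]=r_1+r_2+r_3-\frac{3C}2+\frac1{16}\,\mathbb E(C-x_1-x_2)^++o(1). \tag{14}
$$

Under the queue policy, an old channel that succeeds in slot $1$ fails in slot $2$ with probability $(u_3-u_2u_1)/(1-u_2)=3/8$. Every other channel sensed in slot $2$ fails with probability $1/2$. Pair each channel sensed in slot $1$ with itself or its replacement in slot $2$. Then $x_1+x_2$ is a sum of $K$ independent variables. Of these, $3K/4$ are $\mathrm{Bin}(2,1/2)$, and $K/4$ take the values $0,1,2$ with probabilities $5/16,7/16,4/16$. The sum has mean $C$ and variance $527K/1024$.

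Under $\pi$, up to an exponentially small error in total variation, $x_1+x_2$ is the sum of independent $\mathrm{Bin}(7K/4,1/2)$ and $\mathrm{Bin}(K/4,7/16)$ variables. This sum has mean $C$ and variance $511K/1024$.

Apply the central limit theorem in (14). The normalized sums have bounded second moments, so the expectations converge. Over three slots, $\pi$ earns

$$
\bigl(1+o(1)\bigr)\,\frac{\sqrt{527}-\sqrt{511}}{512}\sqrt{\frac K{2\pi}}
$$

more than the queue policy.

*(iii)* Take stationary Markov channels with $\omega_o=K/N$ and $p_{11}-p_{01}=\lambda\in(0,1)$. Then $u_t=C/N+(K/N)\lambda^t$. For each fixed $y>0$, we have $D(y)\to CK/N=Ku_\infty$ as $\lambda\uparrow1$. By (9), $\ell\to0$ and $\bar J\to K$.

Even a user who sees all channels earns at most $\mathbb E\min\{K,\mathrm{Bin}(N,K/N)\}$ per slot. As $N\to\infty$, this tends to

$$
\mathbb E\min\{K,\mathrm{Poisson}(K)\}=K\left(1-\frac{K^Ke^{-K}}{K!}\right).
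$$

Stirling's formula completes the proof. ∎
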